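# Testing polynomial restrictions in Gaussian linear regression: worst-case separation rates and the role of degree two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of $H_0:h(\theta^*)\in\Omega$ in a Gaussian linear regression with $p$ coefficients, a fixed design of rank $r$, and known noise level $\sigma$. The map $h$ has $m$ polynomial components, $\Omega$ is any closed set, and separation from the null is measured in the Euclidean norm of the fitted values. For quadratic $h$, we construct one finite-sample confidence region that tests every $\Omega$ at separation of order
$$\sigma\min\{r^{1/2},\ (mr\log(ep/r))^{1/4}\}.$$
It needs no sparsity, convexity, curvature bound or rank condition on the Jacobian. The rate is optimal in the worst case over quadratic $h$, provided that $m\ge7$ or $p\le2r$. Beyond degree two there is no polynomial worst-case gain over the estimation rate $\sigma r^{1/2}$: one cubic equation can require separation of order $\sigma r^{1/2-\epsilon}$ for any fixed $\epsilon>0$, and one quartic equation can require order $\sigma r^{1/2}$. The upper bound rests on a Farkas-type theorem for quadratic equations and a packing inequality for resolvents of matrix pencils. We do not address computational efficiency.

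## 1 Introduction

A linear hypothesis about regression coefficients can often be tested far more accurately than the coefficients can be estimated. This paper asks how much of that advantage survives when the restrictions are nonlinear. For $h:\mathbb R^p\to\mathbb R^m$ and a closed set $\Omega\subseteq\mathbb R^m$, consider
$$H_0:\ h(\theta^*)\in\Omega\qquad\text{vs.}\qquad H_1:\ h(\theta^*)\notin\Omega,\tag{1}$$
where $\Theta_0:=h^{-1}(\Omega)$ is nonempty. The data are
$$Y=V\theta^*+W,\qquad W\sim\mathcal N(0,\sigma^2I_n).\tag{2}$$
The design $V\in\mathbb R^{n\times p}$ is fixed and has rank $r\ge1$, and $p$ may exceed $n$. Until Section 4, $\sigma$ is known. The data depend on $\theta^*$ only through $V\theta^*$, so we measure separation by
$$\Delta(\theta^*):=\inf_{\theta\in\Theta_0}\|V(\theta-\theta^*)\|/\sigma .$$
Let $\rho^*(h,\Omega)$ be the infimum of those $\rho$ for which some test has maximal Type I error, plus maximal Type II error over $\{\Delta\ge\rho\}$, at most $1/2$. Let $\rho_k^*$ be the supremum of $\rho^*(h,\Omega)$ over all closed $\Omega$ and all $h$ with $m$ components of degree at most $k$.

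Zhu [25] proposed finite-sample tests of (1) that need no sparsity. That work emphasized the number of restrictions $m$, the possibility of testing without estimating well, and a link with Farkas' lemma. It left open how small a separation is attainable. Projecting a confidence ball gives $\rho^*\lesssim r^{1/2}$ for every hypothesis, which is also the rate for estimating $V\theta^*/\sigma$. Write
$$M:=\min\{r,\ m\log(ep/r)\}.$$
We prove the following for every design in model (2).

| Degree | Order of $\rho_k^*$ | Scope of the lower bound |
|---|---|---|
| $k=1$ | $\min\{m,r\}^{1/2}$ | all $m$ |
| $k=2$ | $(rM)^{1/4}$ | $m\ge7$ or $p\le2r$ |
| $k=3$ | between $c_\epsilon r^{1/2-\epsilon}$ and $r^{1/2}$, for each $\epsilon>0$ | all $m$ |
| $k\ge4$ | $r^{1/2}$ | all $m$ |

There are three contributions. First, we give a test that attains the second row for every quadratic $h$ and every $\Omega$. For a design of full column rank and $m\le p$, the rate is $(mp)^{1/4}$, with no logarithm. Because $\Omega$ is arbitrary, the test covers closed hypotheses about any function of $m$ linear or quadratic forms. Examples are products of coefficients, ratios of variance components, and the correlation between two sets of fixed effects.

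Second, we show that this worst-case advantage ends at degree two.

Third, we prove a deterministic result that explains the quadratic case. It turns a family of scalar residual checks into an exact nearby solution of a nonconvex system.

Throughout, $C$ and $c$ are positive universal constants unless a subscript indicates otherwise. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

### 1.1 Hypothesis testing in regression models

Factor $V=U[I_r\ \ 0]T$, where $U$ has orthonormal columns and $T$ is invertible. Put $x=T\theta/\sigma$, and let $P$ be the projection onto the first $r$ coordinates. The statistic $y=(U^TY/\sigma,0)\in\mathbb R^p$ is sufficient, and
$$y=Px^*+Z,\qquad Z\sim\mathcal N(0,P),\qquad \|V(\theta-\theta^*)\|/\sigma=\|P(x-x^*)\|.$$
We regard $h$ as a function of $x$ from now on. This does not change its degree.

Suppose $h$ is quadratic. For a multiplier $\lambda\in\mathbb R^m$, let $Q_\lambda$ be half the Hessian of $\lambda^Th$, and let $w_\lambda(x)$ be half its gradient at $x$. For $\zeta\in\mathbb C\setminus\mathbb R$, put $R=(Q_\lambda-\zeta I)^{-1}$. Given a candidate $x$ and a residual $u\in\mathbb R^p$, define
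$$\psi_h(x,u):=\sup_{\lambda,\zeta}\ \max\left\{\frac{|u^TRw_\lambda(x)|}{\|Rw_\lambda(x)\|},\ \ \big|\operatorname{Im}\zeta\,\big(u^TRu-\operatorname{tr}PR\big)\big|^{1/2}\right\},\tag{3}$$
with $0/0=0$. The first entry is a standardized score. The second compares a quadratic form in the residual with its expectation under pure noise.

If $r=p$, our statistic is $\Psi(x)=\psi_h(x,y-x)$. In general we shrink the unobserved coordinates. With $D_\eta=P+\eta(I-P)$, set
$$\Psi(x):=\lim_{\eta\downarrow0}\ \psi_{h\circ D_\eta^{-1}}(D_\eta x,\ y-Px).\tag{4}$$
We always have $\psi_h(x,u)^2\le\|u\|^2+r$. The expression in (4) is therefore a bounded semialgebraic function of $\eta$, so the limit exists. As in [25], we reject when no point satisfying the restrictions has a small statistic.

### 1.2 Comparison with existing results

With an orthonormal basis of the column space as instruments and the Euclidean norm, the test in [25] is the projection test. It needs separation of order $r^{1/2}$ even for a hyperplane. The framework of [25] also permits regression functions that are nonlinear in $\theta$. Here the nonlinearity lies only in $h$.

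The rate $r^{1/4}$ for a point null is classical [15]. Blanchard, Carpentier and Gutzeit [4] obtain the rate for Euclidean balls. They also show that the orthant is as hard as estimation up to logarithms, building on [16]. Kania et al. [17] study $\ell_q$ balls. Comminges and Dalalyan [7] treat one diagonal quadratic functional, with separation measured by its value.

In econometrics, Andrews and Mikusheva [2] calibrate minimum-distance tests using a bound on the curvature of the null. Kline, Saggio and Sølvsten [18] give asymptotically uniform intervals for one quadratic form. They allow heteroskedasticity, which we do not. Drton [10] shows how singularities of the null alter the likelihood ratio statistic.

We know of no earlier separation bound of smaller order than $r^{1/2}$ that is uniform over all systems of a fixed number of quadratic restrictions. Nor do we know of matching lower bounds in $m$ and $p$, or of the result for a single cubic equation.

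### 1.3 Feasibility determination for quadratic systems

Farkas' lemma certifies that a linear system is infeasible by means of one multiplier. For several quadratic equations a single multiplier need not suffice, because the semidefinite relaxation can be feasible when the system is not [3]. The following statement takes its place.

**Proposition 1.1.** *Let $h:\mathbb R^p\to\mathbb R^m$ have degree at most two, and let $\rho>0$. Suppose that $\mu+u=\nu+v$, that $\psi_h(\mu,u)\le\rho$, and that $\psi_h(\nu,v)\le\rho$. Then there is $\bar\mu\in\mathbb R^p$ with*
$$h(\bar\mu)=h(\nu)\qquad\text{and}\qquad\|\bar\mu-\mu\|\le C\rho .$$

The constant does not depend on $h$, $m$ or $p$. The points $\mu$ and $\nu$ themselves may be much farther apart than $\rho$.

The proof treats each multiplier separately but continuously, and then applies Brouwer's theorem. Topological methods for quadratic maps have a long history [1]. Brouwer's theorem is used in [12] near a solution with nonsingular Jacobian, and resolvents of $Q_\lambda$ are close in spirit to the determinants in the solvability criterion of [3].

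### 1.4 Organization of this paper

Section 2 gives the guarantees for quadratic restrictions. Section 3 gives the lower bounds and treats the other degrees. Section 4 covers unknown variance and non-Gaussian noise. The proofs are in Appendix A.

## 2 Main results

For $\alpha\in(0,1/2]$, define
$$\rho_\alpha^2:=\sqrt{rM}+\sqrt{r\log(1/\alpha)}+\log(1/\alpha).$$

**Proposition 2.1.** *There is a universal $C_0$ such that, for every quadratic $h$, every $x$ and $Z\sim\mathcal N(0,P)$,*
$$\mathbb P\{\psi_h(x,Z)>C_0\rho_\alpha\}\le\alpha .$$
*Consequently $\mathbb P\{\Psi(x^*)>C_0\rho_\alpha\}\le\alpha$ in model (2).*

The second claim follows from the first by Fatou's lemma.

### 2.1 Confidence regions and hypothesis testing

Let $\mathcal C_\alpha:=\{x:\Psi(x)\le C_0\rho_\alpha\}$.

**Theorem 2.1.** *Assume (2) with $\sigma$ known, and let $h$ have $m$ components of degree at most two. For every $\theta^*$, with probability at least $1-\alpha$,*
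$$h(x^*)\ \in\ h(\mathcal C_\alpha)\ \subseteq\ \{h(x):\|P(x-x^*)\|\le C\rho_\alpha\}.\tag{5}$$
*Hence, for every closed $\Omega$, the test that rejects when $h(\mathcal C_\alpha)\cap\Omega=\emptyset$ satisfies*
$$\mathbb P(\text{reject})\le\alpha\quad\text{if }h(\theta^*)\in\Omega,\qquad\qquad\mathbb P(\text{accept})\le\alpha\quad\text{if }\Delta(\theta^*)>C\rho_\alpha .$$
*In particular, $\rho_2^*\le C(rM)^{1/4}$.*

### 2.2 Discussion of the results

The event in (5) does not involve $\Omega$, so $\Omega$ may be chosen after seeing the data. The region $\mathcal C_\alpha$ can have prediction diameter of order $r^{1/2}$. Yet every value of $h$ on it is also attained within distance $C\rho_\alpha$ of the truth.

The constant $C_0$ need not be known. One can compare $\Psi(x)$ with its $(1-\alpha)$-quantile under $x^*=x$, which involves no unknown quantity. By Proposition 2.1 this gives a subset of $\mathcal C_\alpha$, and (5) still holds for it.

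When $p>r$, some hypotheses have $\Delta\equiv0$ and the power statement is empty. This is the obstruction that [25] describes in terms of $m$ and $p-n$. Other hypotheses, such as $\|\theta\|^2\le1$, have alternatives with arbitrarily large $\Delta$ for every $p$.

The test requires a nonconvex optimization, and we give no efficient algorithm for it.

## 3 Optimality and the role of the degree

**Theorem 3.1.** *Assume (2) with $\sigma$ known, and suppose that $m\ge7$ or $p\le2r$. For every design of rank $r$ there is a quadratic $h$ with $m$ components such that*
$$\rho^*(h,\{0\})\ge c\,(rM)^{1/4}.$$
*For all $m$ and $p$, one also has $\rho_2^*\ge c\,r^{1/4}$.*

The hardest cases thus already occur among equality restrictions. For $m\le6$ and $p>2r$, our bounds differ by at most a constant times $\log^{1/4}(ep/r)$.

For example, let $r=n\le p$ and $m\ge7$. The worst-case separation in root mean squared prediction error is then of order $\sigma(M/n)^{1/4}$. For fixed $\sigma$, it tends to zero if and only if $m\log(ep/n)=o(n)$. In this regime $V\theta^*$ cannot be estimated with uniformly vanishing mean squared error.

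**Theorem 3.2.** *Assume (2) with $\sigma$ known. The following hold for every design of rank $r$.*

1. *$\rho^*(h,\Omega)\le Cr^{1/2}$ for every hypothesis, and $\rho_1^*\asymp\min\{m,r\}^{1/2}$.*
2. *For every $\epsilon>0$ there is a scalar polynomial $h$ of degree at most three with $\rho^*(h,\{0\})\ge c_\epsilon r^{1/2-\epsilon}$.*
3. *There is a scalar polynomial $h$ of degree at most four with $\rho^*(h,\{0\})\ge c\,r^{1/2}$.*

These are worst-case statements. Particular hypotheses of high degree can be much easier. We do not know whether $\epsilon$ can be removed from part 2.

## 4 Extensions

**Proposition 4.1 (unknown variance).** *Assume (2), let $h$ be quadratic, and suppose $n-r\ge C\log(1/\alpha)$. Run the procedure with $\hat\sigma^2=\|Y-UU^TY\|^2/(n-r)$ in place of $\sigma^2$. Then Theorem 2.1's coverage and error bounds hold, with larger universal constants, when $\rho_\alpha^2$ is replaced by*
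$$\rho_\alpha^2+r\sqrt{\log(1/\alpha)/(n-r)} .$$

For fixed $\alpha$, the rate is therefore unchanged if in addition $n-r\ge r/M$.

**Proposition 4.2 (non-Gaussian noise).** *Let $h$ be quadratic. Suppose the $W_i$ are independent and centered, with known common variance $\sigma^2$ and sub-Gaussian norm at most $K\sigma$ for a known $K$. Then Theorem 2.1's coverage and error bounds hold, with larger universal constants, when $\rho_\alpha$ is replaced by $K\rho_\alpha$.*

## A Supplementary materials

### A.1 Preliminary

We use Gaussian concentration and Dudley's entropy bound [5], together with the following standard facts.

**(F1)** Let $Z$ be standard normal. For $N$ symmetric matrices $A$ with $\|A\|_F\le\delta$ and $\|A\|\le2$, Bernstein's inequality [5] gives
$$\mathbb E\max_A|Z^TAZ-\operatorname{tr}A|\le C\big(\delta\sqrt{\log2N}+\log2N\big).$$

**(F2)** (Helffer–Sjöstrand formula [8].) For $f\in C_c^\infty(\mathbb R)$ there is a compactly supported $k_f$ on $\mathbb C$, with $|k_f(\zeta)|\le C_f|\operatorname{Im}\zeta|$, such that every symmetric $Q$ satisfies
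$$f(Q)=\int k_f(\zeta)(Q-\zeta I)^{-1}\,d^2\zeta .$$

**(F3)** (Brouwer.) If $F$ is a continuous map from the closed unit ball of $\mathbb R^m$ to $\mathbb R^m$, and $z^TF(z)\le0$ on the sphere, then $F$ has a zero.

**(F4)** (Multihomogeneous Bézout bound [22].) Consider $d+q$ polynomial equations on $\mathbb C^d\times\mathbb C^q$ of bidegrees at most $(a_j,b_j)$. The number of isolated solutions is at most the coefficient of $s^dt^q$ in $\prod_j(a_js+b_jt)$.

**(F5)** (Lelong's volume bounds [6].) Let $X\subseteq\mathbb C^p$ be an irreducible algebraic variety of dimension $d$ and degree $D$. Its $2d$-dimensional volume inside a ball of radius $t$ centered on $X$ is between $1$ and $D$ times the volume of a ball of radius $t$ in $\mathbb C^d$.

### A.2 Proof of Proposition 1.1

Fix $\lambda$, and write $Q=Q_\lambda$, $w=w_\lambda$ and $g=\lambda^Th$. Put
$$d=\nu-\mu=u-v,\qquad a=w(\mu),\qquad b=w(\nu)=a+Qd,\qquad \bar w=a+Qu=b+Qv .$$
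Let $S=(I+Q^2)^{-1}$ and $|z|_S=(z^TSz)^{1/2}=\|(Q-iI)^{-1}z\|$. Note that $|Qz|_S\le\|z\|$ and $\|Sz\|\le|z|_S$.

**Step 1: consequences of the hypotheses.** Since $(Q-iI)^{-1}=QS+iS$, taking $\zeta=i$ in (3) gives
$$|u^TQSa|\le\rho|a|_S,\qquad|v^TQSb|\le\rho|b|_S,\qquad|u^TSu-v^TSv|\le2\rho^2 .$$
The zero multiplier gives $\big|\|u\|^2-\|v\|^2\big|\le2\rho^2$. Expand $|\bar w|_S^2$ in its two forms and use $Q^2S=I-S$. This yields
$$\big||a|_S^2-|b|_S^2\big|\le2\rho(|a|_S+|b|_S)+4\rho^2,$$
and hence
$$\big||a|_S-|b|_S\big|\le4\rho.\tag{6}$$

Next, $\|(Q-\zeta I)^{-1}z\|\le(1+|\zeta-i|/|\operatorname{Im}\zeta|)\,|z|_S$ for real $z$. So (F2) and (3) give, for each $f\in C_c^\infty(\mathbb R)$,
$$|u^Tf(Q)a|\le C_f\rho|a|_S,\qquad|v^Tf(Q)b|\le C_f\rho|b|_S,\qquad|u^Tf(Q)u-v^Tf(Q)v|\le C_f\rho^2.\tag{7}$$

**Step 2: one point for each multiplier.** Let $\kappa=K\rho$, where $K\ge16$ will be chosen later. Suppose $|a|_S\le\kappa$. Then $|b|_S\le2\kappa$ by (6). We apply (7) to finitely many fixed functions, so the constants in $O(\rho\kappa)$ below are universal and do not depend on $K$.

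Fix smooth functions $\chi,\phi:\mathbb R\to[0,1]$ as follows:

- $\chi=1$ on $[-1,1]$, and $\chi$ is supported in $[-2,2]$;
- $\phi=1$ on $[-2,-1]$, and $\phi$ is supported in $[-3,-1/2]$.

Let $\omega(t)=1-t/(1+t^2)\in[1/2,3/2]$. We write $\chi,\phi,\omega$ also for these functions of $Q$. The function $\tilde g(x):=g(x)-|w(x)|_S^2$ satisfies
$$\tilde g(x+z)=\tilde g(x)+2w(x)^T\omega z+z^TQ\omega z.\tag{8}$$

We make three moves.

*First move.* Let $x_0=\nu-\chi d$. By (8) and $2b=a+b+Qd$,
$$\tilde g(x_0)-\tilde g(\nu)=-(a+b)^T\omega\chi d-d^TQ\omega\chi(I-\chi)d .$$
With $f=\omega\chi$, direct expansion and (7) give
$$(a+b)^Tfd=2u^Tfa-2v^Tfb+u^TQfu-v^TQfv=O(\rho\kappa).$$
We also have $-t\,\omega(t)\chi(t)(1-\chi(t))\le\frac38t^2\phi(t)^2$ for all $t$. Since $Qd=b-a$, it follows that
$$\tilde g(x_0)-\tilde g(\nu)\le\tfrac34\big(\|\phi a\|^2+\|\phi b\|^2\big)+O(\rho\kappa).$$

We bound the bracket in two ways. By the support of $\phi$, it is at most $10(|a|_S^2+|b|_S^2)\le50\kappa^2$. Also, by (7),
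$$\|\phi\bar w\|^2\ge\|\phi a\|^2+2u^TQ\phi^2a\ge\|\phi a\|^2-O(\rho\kappa),$$
and the same holds with $b$ in place of $a$. Setting $E=\min\{\|\phi\bar w\|,5\kappa\}$, we obtain
$$\tilde g(x_0)-\tilde g(\nu)\le\tfrac32E^2+O(\rho\kappa).\tag{9}$$

*Second move.* Let $x_1=x_0+z$, where
$$z=-\beta\phi\bar w,\qquad\beta=\frac{10\kappa}{\max\{\|\phi\bar w\|,5\kappa\}}\in(0,2].$$
Then $\|z\|=2E$. On the support of $\phi$ we have $t\omega(t)\le-1/2$, so $z^TQ\omega z\le-2E^2$. Since $w(x_0)=\chi a+(I-\chi)b$, (7) gives
$$w(x_0)^T\omega\phi\bar w=a^T\chi\omega\phi\,(a+Qu)+b^T(I-\chi)\omega\phi\,(b+Qv)\ge-O(\rho\kappa).$$
Combining these bounds with (8) and (9), we get $\tilde g(x_1)\le\tilde g(\nu)+O(\rho\kappa)$.

*Third move.* Let $x_2=x_1-Sw(x_1)$. As $QS\preceq I$, we have $g(x_2)\le\tilde g(x_1)$. Therefore, for a universal $C_1\ge1$,
$$g(x_2)\le g(\nu)-|b|_S^2+C_1\rho\kappa.\tag{10}$$

The three moves are short. Since $(1-\chi(t))^2\le2t^2/(1+t^2)$,
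$$\|x_0-\mu\|=\|(I-\chi)d\|\le\sqrt2\,|b-a|_S\le5\kappa .$$
Hence $\|x_1-\mu\|\le15\kappa$, and $\|x_2-x_1\|\le|w(x_1)|_S\le16\kappa$. Altogether, $\|x_2-\mu\|\le31\kappa$. The formula for $x_2=x_2(\lambda)$ is continuous in $\lambda$.

Now fix $K=16C_1$. If $\kappa/2\le|a|_S\le\kappa$, then $|b|_S\ge\kappa/4$ by (6), and (10) gives $g(x_2)\le g(\nu)$.

**Step 3: all multipliers at once.** Write $s(\lambda)$ for $|a|_S$. It is continuous and vanishes at $0$. Diagonalizing $Q_\lambda$ shows that it is nondecreasing along rays.

Fix $\varepsilon>0$. For each unit vector $\xi\in\mathbb R^m$ there is a unique $t(\xi)>0$ with
$$s(t(\xi)\xi)+\varepsilon t(\xi)=\kappa,$$
and $t(\xi)$ is continuous in $\xi$. Put $X(\xi)=x_2(t(\xi)\xi)$.

If $s(t(\xi)\xi)\ge\kappa/2$, then $\xi^T(h(X(\xi))-h(\nu))\le0$. Otherwise $t(\xi)\ge\kappa/(2\varepsilon)$, and we divide (10) by $t(\xi)$. In both cases
$$\xi^T\big(h(X(\xi))-h(\nu)\big)\le2C_1\rho\varepsilon .$$

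Extend $X$ to the unit ball by $X(t\xi)=\mu+t(X(\xi)-\mu)$ for $0\le t\le1$. Apply (F3) to
$$F(z)=h(X(z))-h(\nu)-2C_1\rho\varepsilon z .$$
This produces a point within $31\kappa$ of $\mu$ at which $h$ is within $2C_1\rho\varepsilon$ of $h(\nu)$. Let $\varepsilon\downarrow0$ and use compactness. ∎

### A.3 Two entropy bounds

The first lemma is an analogue of Haussler's packing bound [13] for matrices that need not commute. Its proof counts polynomials with prescribed multiplicities, in the spirit of [11].

**Lemma A.1.** *Let $Q(z)$ be a real symmetric $p\times p$ matrix that is affine in $z\in\mathbb R^k$, and let $R(z)=(Q(z)-iI)^{-1}$. If $z_1,\dots,z_N$ satisfy $\|R(z_a)-R(z_b)\|_F\ge\delta$ for all $a\ne b$, then*
$$N\le(1+6p/\delta^2)^k .$$

*Proof.* Replace $Q(z)$ by the direct sum of $j$ copies of itself. Put $s=jp$ and $\gamma=\lfloor j\delta^2/6\rfloor$. We will let $j\to\infty$.

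With $Q=Q(z_a)$ and $S=(I+Q^2)^{-1}$, the orthogonal projection of $\mathbb R^{2s}$ onto the graph of $Q$ is
$$\Pi_a=\begin{pmatrix}S&QS\\QS&I-S\end{pmatrix}.$$
Since $R(z_a)=QS+iS$, we have $\|\Pi_a-\Pi_b\|_F^2\ge2j\delta^2$ for $a\ne b$. Equivalently, $\operatorname{tr}\Pi_a\Pi_b\le s-j\delta^2$.

Let $T_a=(I+\Pi_a)/2$. Then $T_a^2=\frac14I+\frac34\Pi_a$, so
$$\|T_aT_b\|_F^2=\operatorname{tr}(T_a^2T_b^2)\le\tfrac{17}{16}s-\tfrac9{16}j\delta^2 .$$
All $2s$ singular values of $T_aT_b$ are at least $1/4$. The squares of the $s$ largest therefore sum to at most $s-\frac9{16}j\delta^2$. Using $t\le e^{t-1}$, the product of the $s$ largest singular values is at most $e^{-9j\delta^2/32}$. This product equals $\|\Gamma_a\Gamma_b\|$, where $\Gamma_a=\wedge^sT_a$ acts on $\wedge^s\mathbb R^{2s}$.

In an orthonormal basis adapted to $\Pi_a$, the operator $\Gamma_a$ has eigenvalue $2^{-l}$ on wedges with $l$ factors in $\ker\Pi_a$. Let $E_a$ be the sum of the eigenspaces with $l\le\gamma$. For unit vectors $f\in E_a$ and $f'\in E_b$,
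$$|\langle f,f'\rangle|=|\langle\Gamma_a^{-1}f,\ \Gamma_a\Gamma_b\Gamma_b^{-1}f'\rangle|\le4^\gamma e^{-9j\delta^2/32}.$$
The right side tends to $0$ as $j\to\infty$. For large $j$ it is below $1/N$, and the subspaces $E_1,\dots,E_N$ are then linearly independent.

Consider $\Lambda(z)=\bigwedge_{l=1}^s(e_l,Q(z)e_l)$. It is a nowhere vanishing polynomial map of degree at most $s$. By Leibniz's rule, each derivative of $\Lambda$ at $z_a$ of order at most $\gamma$ is a sum of wedges with at least $s-\gamma$ factors in the range of $\Pi_a$. It therefore lies in $E_a$.

Choose a linear functional that equals $1$ at $\Lambda(z_a)$ and vanishes on every $E_b$ with $b\ne a$. Composing it with $\Lambda$ gives a polynomial $F_a$ of degree at most $s$. It satisfies $F_a(z_a)=1$, and its derivatives of order at most $\gamma$ vanish at every other $z_b$.

The polynomials $F_a(z)(z-z_a)^\beta$, for $a\le N$ and multi-indices $|\beta|\le\gamma$, are linearly independent. To see this, inspect the Taylor expansion of a vanishing combination at each $z_a$. They have degree at most $s+\gamma$, so
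$$N\binom{\gamma+k}{k}\le\binom{s+\gamma+k}{k}.$$
Let $j\to\infty$. ∎

**Lemma A.2.** *Let $L(z)\in\mathbb C^{q\times q}$ and $\ell(z)\in\mathbb C^q$ be affine in $z\in\mathbb C^k$, with $\det L\not\equiv0$. For a fixed matrix $B$, let*
$$\mathcal T=\{BL(z)^{-1}\ell(z):\det L(z)\ne0\}.$$
*If $Z$ is a centered real Gaussian vector with covariance at most $I$, then*
$$\mathbb E\sup_{t\in\mathcal T}\frac{|Z^Tt|}{\|t\|}\le C\sqrt{k\log(e+q/k)} .$$

*Proof.* Give $\ell$ its own $k+1$ homogeneous parameters. This enlarges $\mathcal T$ to a cone, which is the image of a rational map in $2k+1$ variables. Its Zariski closure $X$ is irreducible, of some dimension $d\le2k+1$ and degree $D$. We may assume $d\ge1$.

A generic affine subspace $\mathcal L$ of codimension $d$ meets $X$ in $D$ points. The fibre over each of them, inside $\{\det L\ne0\}$, is nonempty and of pure dimension $2k+1-d$. A generic $d$-dimensional affine subspace of the parameter space meets each of these fibres in a nonempty finite set.

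With $z$ restricted to that subspace, the system
$$L(z)x=\ell(z),\qquad Bx\in\mathcal L$$
thus has at least $D$ isolated solutions $(z,x)\in\mathbb C^d\times\mathbb C^q$. It consists of $q$ equations of bidegree at most $(1,1)$ and $d$ of bidegree at most $(0,1)$. By (F4), $D\le\binom qd$.

By (F5), an $\varepsilon$-separated subset of $X\cap\{\|t\|\le1\}$ has at most $D(1+2/\varepsilon)^{2d}$ points. Apply Dudley's bound to the real and imaginary parts of $Z^Tt$. The expectation is at most $C\sqrt{\log D+d}$, which gives the claim. ∎

### A.4 Proof of Proposition 2.1

If $M=r$, the claim follows from $\psi_h^2\le\|Z\|^2+r$. So assume $M=m\log(ep/r)<r$. Put $H=m\log(ep/m)$. Then
$$H=M+m\log(r/m)\le M+\sqrt{mr}\le2\sqrt{rM}.$$

**The score part.** Apply Lemma A.2 with $z=(\lambda,\zeta)$, $L=Q_\lambda-\zeta I$ and $\ell=w_\lambda(x)$. The supremum of the first entry in (3) has mean at most $C\sqrt H$. It is also $1$-Lipschitz in $Z$. Its square is therefore at most $C(H+t)$ with probability at least $1-e^{-t}$.

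**The quadratic part.** We have
$$\operatorname{Im}\zeta\cdot R=\big((Q_\lambda-\operatorname{Re}\zeta\,I)/\operatorname{Im}\zeta-iI\big)^{-1}.$$
This belongs to a family as in Lemma A.1, with $k=m+1$. Let $\mathcal A$ consist of the upper left $r\times r$ blocks of the real parts of this family. The imaginary parts are treated identically. Regard $Z$ as a standard normal vector in $\mathbb R^r$, and put $X(A)=Z^TAZ-\operatorname{tr}A$. We show that
$$\mathbb E\sup_{A\in\mathcal A}|X(A)|\le C\sqrt{rM}.\tag{11}$$

Each $A\in\mathcal A$ has $\|A\|\le1$ and $\|A\|_F\le\sqrt r$. By Lemma A.1, $\mathcal A$ has a Frobenius net of radius $2^{-j}\sqrt r$ whose log-cardinality is at most $CM(j+1)$. Chain down to the first level $J$ with $2^{-J}\sqrt r\le\sqrt M$. By (F1), these levels contribute at most
$$C\sum_{j=0}^J\Big(2^{-j}\sqrt{rM(j+1)}+M(j+1)\Big)\le C\Big(\sqrt{rM}+M\log^2(er/M)\Big)\le C\sqrt{rM}.$$

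It remains to control $X$ on
$$\mathcal D=\{A-A':A,A'\in\mathcal A,\ \|A-A'\|_F\le\sqrt M\}.$$
We use decoupling and a self-bounding argument, as in [19].

Each $D\in\mathcal D$ has the form $B_1L_1^{-1}B_0$, where $B_0,B_1$ are fixed and $L_1$ is block diagonal with four blocks $Q(z)\pm iI$ and $Q(z')\pm iI$. Given $Z$, the vectors $DZ$ therefore form a family as in Lemma A.2. So do the vectors $D^2Z$, through the triangular system
$$L_1x_1=B_0Z,\qquad L_1x_2=B_0B_1x_1 .$$
In both cases $k=2m+2$ and $q\le8p$.

Let $Z'$ be an independent copy of $Z$, and put $s^2=\mathbb E\sup_{\mathcal D}\|DZ\|^2$. For symmetric $A$,
$$Z^TAZ-Z'^TAZ'=(Z+Z')^TA(Z-Z'),$$
and $Z\pm Z'$ are independent. Jensen's inequality, Lemma A.2 and $\|D\|\le2$ now give, for $l=1,2$,
$$\mathbb E\sup_{\mathcal D}|X(D^l)|\le2\,\mathbb E\sup_{\mathcal D}|Z'^TD^lZ|\le C\sqrt H\,s .$$
The case $l=2$ yields $s^2\le M+C\sqrt H\,s$, so $s\le C(\sqrt M+\sqrt H)$. The case $l=1$ then bounds the remainder by $C(M+H)\le C\sqrt{rM}$. This proves (11).

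For the tail, let $t\ge2$ and $F(Z)=\sup_{\mathcal A}|X(A)|$. On the ball of radius $\sqrt r+\sqrt{2t}$, the function $F$ is $2(\sqrt r+\sqrt{2t})$-Lipschitz. The vector $Z$ leaves this ball with probability at most $e^{-t}$. The composition of $F$ with the projection onto the ball has median at most $4\,\mathbb EF$. Gaussian concentration thus gives
$$F(Z)\le C\big(\sqrt{rM}+\sqrt{rt}+t\big)$$
with probability at least $1-2e^{-t}$.

Take $t=2+\log(1/\alpha)$, and combine the score part with the real and imaginary quadratic parts. ∎

### A.5 Proof of Theorem 2.1

By Proposition 2.1, $x^*\in\mathcal C_\alpha$ with probability at least $1-\alpha$. On this event, let $x$ be any point of $\mathcal C_\alpha$. Put $h_\eta=h\circ D_\eta^{-1}$ and
$$\mu=D_\eta x^*,\qquad u=y-Px^*,\qquad\nu=D_\eta x,\qquad v=y-Px+\eta(I-P)(x^*-x).$$
Then $\mu+u=\nu+v$.

The function $\psi_h(x,\cdot)$ is continuous, uniformly in $h$ and $x$. For small $\eta$, both $\psi_{h_\eta}(\mu,u)$ and $\psi_{h_\eta}(\nu,v)$ are therefore at most $2C_0\rho_\alpha$. Proposition 1.1 gives $\bar\mu$ with $h_\eta(\bar\mu)=h_\eta(\nu)$ and $\|\bar\mu-\mu\|\le C\rho_\alpha$.

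The point $\bar x=D_\eta^{-1}\bar\mu$ satisfies $h(\bar x)=h(x)$ and $\|P(\bar x-x^*)\|\le C\rho_\alpha$. This proves (5). Both error bounds follow from (5), and $\alpha=1/4$ gives the bound on $\rho_2^*$. The test is measurable because $\Psi$ is semialgebraic in $(x,y)$ and $\Omega$ is closed. ∎

### A.6 Proof of Theorem 3.1

We first show that auxiliary variables cost only their number. In this section and the next, $Z$ is a standard normal vector of the appropriate dimension, and TV denotes total variation distance between laws.

**Lemma A.3.** *Let $G:\mathbb R^{r'}\times\mathbb R^{p'}\to\mathbb R^m$ be polynomial, with $r'\le r$ and $r'+p'\le p$. Let $\mathcal S=\{x:G(x,z)=0\text{ for some }z\}$. Suppose that random vectors $X_0,X_1$ satisfy*
$$\mathbb P(X_0\notin\mathcal S)+\mathbb P\big(\operatorname{dist}(X_1,\mathcal S)<\rho\big)+\operatorname{TV}(X_0+Z,X_1+Z)<\tfrac12.$$
*Then some $h$ with $m$ components and the same degree as $G$ has $\rho^*(h,\{0\})\ge\rho$.*

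*Proof.* Let $h(x,z,\cdot)=G(x,z/\eta)$. Choose a measurable solution $z(x)$ on $\mathcal S$, and set $z(x)=0$ elsewhere. Use the priors $(X_0,\eta z(X_0),0)$ and $(X_1,0,0)$.

The first lies in the null when $X_0\in\mathcal S$. The second has $\Delta\ge\operatorname{dist}(X_1,\mathcal S)$. As $\eta\downarrow0$, the total variation distance between the two laws of $y$ tends to $\operatorname{TV}(X_0+Z,X_1+Z)$. For small $\eta$, the two maximal errors of any test therefore sum to more than $1/2$. ∎

**One block.** Let $\tau^2=\sqrt k/2$, and let $\xi$ be uniform on $\{\pm\tau/\sqrt k\}^k$. The $\chi^2$ divergence of $\xi+Z$ from $Z$ is
$$\cosh(\tau^2/k)^k-1\le e^{1/8}-1<\tfrac14 .$$
Hence $\operatorname{TV}(\xi+Z,Z)\le1/4$. With $k=r$, the equation $\|Px\|^2=0$ thus has $\rho^*\ge cr^{1/4}$. This proves the last claim of the theorem, and also the first claim whenever $M$ is bounded by a universal constant.

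**Many blocks.** Write $x=(x_{i,0},x_{i,1})_{i\le N}$, with blocks in $\mathbb R^k$. For a code $\mathcal K\subseteq\{0,1\}^N$, let
$$\mathcal S_{\mathcal K}=\{x:\text{there is }s\in\mathcal K\text{ with }x_{i,1-s_i}=0\text{ for all }i\}.$$
Given $s$, set $x_{i,1-s_i}=0$ and let the blocks $x_{i,s_i}$ be independent copies of $\xi$. Define $X_0$ by drawing $s$ uniformly from $\mathcal K$. Define $X_1$ by drawing $s$ uniformly from $\{0,1\}^N$.

We choose $\mathcal K$ by the argument of the leftover hash lemma [14]. Put $q=\lceil e^{N/5}\rceil$, draw $a_0,\dots,a_N$ independently and uniformly from $\{0,\dots,q-1\}$, and let
$$\mathcal K=\Big\{s:\sum_ia_is_i\equiv a_0\pmod q\Big\}.$$
The events $\{s\in\mathcal K\}$ are pairwise independent, each with probability $1/q$.

The two laws of one noisy pair of blocks are within total variation distance $1/2$. They have densities $1\pm\varphi$ with respect to their average $\bar{\mathbb P}$, where $\int\varphi^2d\bar{\mathbb P}\le\int|\varphi|\,d\bar{\mathbb P}\le1/2$.

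The law of $X_1+Z$ is $\bar{\mathbb P}^{\otimes N}$. With respect to it, the density $f_s$ of the noisy vector given $s$ satisfies $\|f_s\|_{L^2}^2\le(3/2)^N$. For $F=q2^{-N}\sum_{s\in\mathcal K}f_s$, pairwise independence gives
$$\mathbb E_a\|F-1\|_{L^2}^2\le q(3/4)^N\longrightarrow0 .$$
If $\|F-1\|_{L^2}<1$, then $\mathcal K$ is nonempty and $X_0+Z$ has density $F/\int F$. In that case $\operatorname{TV}(X_0+Z,X_1+Z)\le\|F-1\|_{L^2}$.

A Hamming ball of radius $N/50$ has at most $e^{N/10}$ points. Averaged over $a$, a uniform $s$ lies within $N/50$ of $\mathcal K$ with probability at most $e^{-N/10}$. Moreover, $\operatorname{dist}(X_1,\mathcal S_{\mathcal K})^2$ equals $\tau^2$ times the Hamming distance from $s$ to $\mathcal K$.

So for $N$ at least a universal $N_0$, some choice of $a$ satisfies the probability condition of Lemma A.3, with $\mathcal S=\mathcal S_{\mathcal K}$ and
$$\rho^2=N\sqrt k/100.\tag{12}$$

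**Encoding by quadratic equations.** Let $N=B\ell$, and split the bits into $B$ groups of size $\ell$. Let $x^{(b)}$ be the part of $x$ belonging to group $b$. Identify bit patterns in a group with integers $0\le j<2^\ell$. Pattern $j$ determines an $\ell k$-dimensional subspace $E_j$ of allowed values for $x^{(b)}$. It also determines a contribution $a_{bj}\in\{0,\dots,q-1\}$ to $\sum_ia_is_i$ modulo $q$.

Introduce auxiliary vectors $z_{bj}\in E_j$ and scalars $t_b,n_b,o_b$. For each $b$, impose
$$\sum_j\|z_{bj}\|^2=1,\qquad\sum_jj\|z_{bj}\|^2=t_b,\qquad\sum_jj^2\|z_{bj}\|^2=t_b^2,$$
$$\|x^{(b)}\|^2=n_b^2,\qquad\sum_j\langle z_{bj},x^{(b)}\rangle=n_b,\qquad o_b^2=o_b .$$
Add the single equation
$$\sum_{b,j}a_{bj}\|z_{bj}\|^2=a_0+q\sum_bo_b .$$

The first three equations say that the probability vector $(\|z_{bj}\|^2)_j$ has zero variance. So exactly one $z_{bj}$ is nonzero, and it is a unit vector. The next two force $x^{(b)}=n_bz_{bj}\in E_j$, by equality in the Cauchy–Schwarz inequality. The remaining equations express the congruence, whose quotient lies in $\{0,\dots,B-1\}$. Conversely, every $x\in\mathcal S_{\mathcal K}$ extends to a solution.

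Thus $\mathcal S_{\mathcal K}$ is the projection of the solution set of $6B+1$ quadratic equations. The total number of variables is
$$2Nk+2^\ell Nk+3B\le4\cdot2^\ell Nk.\tag{13}$$

For $m\ge7$ and $r\ge8$, choose
$$\ell=\min\Big\{\Big\lfloor\log_2\frac{2p}r\Big\rfloor,\Big\lfloor\frac r8\Big\rfloor\Big\},\qquad B=\min\Big\{\Big\lfloor\frac{m-1}6\Big\rfloor,\Big\lfloor\frac r{8\ell}\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac r{8N}\Big\rfloor .$$
Then $N\asymp M$, $6B+1\le m$ and $2Nk\le r$, and the count in (13) is at most $p$. Add zero components to reach $m$ equations. If $N\ge N_0$, Lemma A.3 and (12) give a separation with $\rho^2\ge c\sqrt{rM}$.

In the remaining cases, namely $N<N_0$, or $r<8$, or $m\le6$ with $p\le2r$, the quantity $M$ is bounded. These were covered by the one-block example. ∎

### A.7 Proof of Theorem 3.2

For bounded $r$, or bounded $\min\{m,r\}$ in part 1, the lower bounds follow from the hypothesis $x_1=0$.

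**Part 1.** The test that rejects when $\operatorname{dist}(y,P\Theta_0)>2\sqrt r$ gives $\rho^*\le C\sqrt r$, by Markov's inequality. If $h$ is affine, $P\Theta_0$ is invariant under translations by a subspace of codimension at most $m$ in the range of $P$. Project onto its orthogonal complement and use the same test there.

For the lower bound, use the priors of Section A.6 with $k=1$ and $N=\lfloor\min\{m,r\}/2\rfloor$. Let $h$ list the first $2N$ coordinates, and take $\Omega=\mathcal S_{\mathcal K}$.

**Part 3.** In Section A.6 take $\ell=k=1$ and $B=N=\lfloor r/8\rfloor$. By (13), at most $r$ variables are used. Replace the $6B+1$ equations by the sum of their squares, which has degree four. Then apply (12) and Lemma A.3.

**Part 2.** Fix $k\ge2$ with $1/(2k)\le\epsilon$, and put $N=\lfloor r/(2k+1)\rfloor$. Below, "with high probability" refers to $N\to\infty$ with $k$ fixed.

For large $N$ there is a bilinear map $B:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ such that, for all $x$ and $v$,
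$$\|B(x,v)\|\le\|x\|\|v\|,\qquad\|B(\cdot,v)\|_F^2\ge cN\|v\|^2.\tag{14}$$
Indeed, take an $N\times N\times N$ array of independent standard normals. By a net argument, its norm as a trilinear form is at most $C\sqrt N$ with high probability. Its $N^2\times N$ flattening has least singular value at least $N/2$ with high probability [24]. Divide the array by $C\sqrt N$.

*The priors.* Let $\pi(v)$ be the projection of $v/(4\sqrt N)$ onto the ball of radius $1/2$, and let $K(v)$ be the matrix $B(\cdot,\pi(v))$. Then $K$ is odd, and
$$\|K(v)\|\le\tfrac12,\qquad\|K(v)-K(v')\|\le\|v-v'\|/(4\sqrt N).$$
Put $\Sigma(J)=(I-JJ^T)^{1/2}$. Its power series shows that $\Sigma$ is $1$-Lipschitz in operator norm on $\{\|J\|\le1/2\}$.

With independent standard normal vectors $\xi_j,\xi_j'$, define
$$v_0=\sqrt N\,e_1,\qquad v_j=K(v_{j-1})\xi_j+\Sigma(K(v_{j-1}))\xi_j',\qquad j=1,\dots,k.$$
Each $v_j$ with $j\ge1$ is standard normal. Let
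$$X^\pm=(\xi_1,\dots,\xi_k,\pm v_k)/(2\sqrt N).$$
With high probability, every block of $X^\pm$ has norm at most $1$. Our priors are $X_0=2\tau\sqrt N\,X^+$ and $X_1=2\tau\sqrt N\,X^-$, where $\tau=N^{-1/(2k)}$.

*The priors are indistinguishable.* We use a coupling contraction through Gaussian noise, an idea also used in [23]. The rescaled observations $O_j=(\tau\xi_j+Z_j)/\sqrt{1+\tau^2}$ are independent standard normal vectors. Put $\varrho=\tau/\sqrt{1+\tau^2}$. By Gaussian conditioning, $(O_1,\dots,O_k,v_k)$ has the law generated by
$$v_j=\varrho K(v_{j-1})O_j+\Sigma(\varrho K(v_{j-1}))\xi_j',$$
where now the $\xi'_j$ are independent of the $O_j$.

Since $K$ is odd, $(O_1,\dots,O_k,-v_k)$ has the law generated by the same recursion started at $-v_0$. Run both recursions with the same $O_j$ and $\xi_j'$. By the Lipschitz bounds, each step multiplies the expected distance between them by at most $\tau$. After $k$ steps it is at most $2\tau^k\sqrt N=2$.

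The last block is observed as $\pm\tau v_k$ plus standard normal noise. Hence
$$\operatorname{TV}(X_0+Z,X_1+Z)\le\tau\longrightarrow0.\tag{15}$$

*A multilinear form separates them.* For $x=(x_1,\dots,x_{k+1})$, let
$$f(x)=\big\langle x_{k+1},\ B(x_k,B(x_{k-1},\dots,B(x_1,e_1)\dots))\big\rangle .$$
Put $A_j=B(\xi_j,\cdot)/\sqrt N$ and $g=A_k\cdots A_1e_1$. With high probability, $\|A_j\|\le2$ for all $j$. By (14) and Gaussian concentration, applied one factor at a time, also $\|g\|\ge c^k$.

On the event that all $\|v_j\|\le2\sqrt N$, we have $K(v_{j-1})\xi_j=A_jv_{j-1}/4$. Therefore
$$\langle v_k,g\rangle=4^{-k}\sqrt N\,\|g\|^2+\sum_{j=1}^k4^{j-k}\big\langle A_{j+1}^T\cdots A_k^Tg,\ \Sigma(K(v_{j-1}))\xi_j'\big\rangle .$$
Given $\xi_1,\dots,\xi_k$ and $\xi_1',\dots,\xi_{j-1}'$, the $j$th summand is a centered Gaussian with variance $O_{\mathbb P}(1)$. So with high probability,
$$f(X^+)=2^{-k-1}\langle v_k,g\rangle/\sqrt N\ge c_k>0.\tag{16}$$

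*One cubic equation separates them.* We use the standard device of reading a matrix product off a block of an inverse. For $0<a\le1/8$ and $z=(z_1,\dots,z_k)\in\mathbb R^{kN}$, define the cubic
$$G(x,z)=\|z\|^2-2\langle z_1,B(x_1,e_1)\rangle-2\langle z_k,x_{k+1}\rangle-2a\sum_{j=2}^k\langle z_j,B(x_j,z_{j-1})\rangle .$$
It equals $z^T(I-aL(x))z-2q(x)^Tz$, where $L(x)$ is symmetric and block tridiagonal, and $q(x)=(B(x_1,e_1),0,\dots,0,x_{k+1})$.

On $\mathcal B=\{x:\max_j\|x_j\|\le2\}$ we have $\|L(x)\|\le4$. There $G(x,\cdot)$ has range $[-\Phi(x),\infty)$, where
$$\Phi(x)=q(x)^T(I-aL(x))^{-1}q(x).$$
The function $\Phi$ is $C$-Lipschitz on $\mathcal B$. Extend it to the whole space with the same constant.

Let $x^-$ denote $x$ with its last block negated. The Neumann series for the $(k,1)$ block of the inverse gives
$$\big|\Phi(x)-\Phi(x^-)-4a^{k-1}f(x)\big|\le32(4a)^k\qquad\text{on }\mathcal B .$$
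Choose $a$ small, depending only on $k$. By (16), there is then $\delta_k>0$ such that, with high probability,
$$\Phi(X^+)-\Phi(X^-)\ge3\delta_k .$$

On the set where all $\|\xi_j\|$ and $\|\xi_j'\|$ are at most $2\sqrt N$, the map $(\xi,\xi')\mapsto v_k$ is $C_k$-Lipschitz. Thus $\Phi(X^+)$ agrees with high probability with a $C_k/\sqrt N$-Lipschitz function of a standard normal vector. So there are numbers $t_N$ with $\Phi(X^+)=t_N+o_{\mathbb P}(1)$.

Let $\mathcal S$ be the set of $x$ for which $G(x,z)+t_N-\delta_k=0$ has a solution $z$. Within $\mathcal B$ this is the set $\{\Phi\ge t_N-\delta_k\}$. With high probability, $X^+\in\mathcal S$ and $\Phi(X^-)\le t_N-2\delta_k$. Since the blocks of $X^-$ have norm at most $1$, the latter gives
$$\operatorname{dist}(X^-,\mathcal S)\ge\min\{1,\delta_k/C\}.$$

Rescale $x$ by $2\tau\sqrt N$. The equation uses $(2k+1)N\le r$ variables. By (15) and Lemma A.3, for large $N$,
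$$\rho^*\ge c_k\tau\sqrt N=c_kN^{1/2-1/(2k)} .$$
Bounded $N$ is absorbed into $c_\epsilon$. ∎

### A.8 Proofs of Propositions 4.1 and 4.2

Proposition 1.1 is deterministic, so only Proposition 2.1 needs a replacement.

For Proposition 4.1, the residual at the truth is $\gamma Z$, where $\gamma=\sigma/\hat\sigma$ is independent of $Z$. From (3),
$$\psi_h(x,\gamma Z)^2\le\gamma^2\psi_h(x,Z)^2+r|\gamma^2-1| .$$
With probability at least $1-\alpha/2$, we have $|\gamma^2-1|\le C\sqrt{\log(1/\alpha)/(n-r)}\le1/2$. Condition on $\hat\sigma$ and apply Proposition 2.1 at level $\alpha/2$.

For Proposition 4.2, take $\sigma=1$ and let $G\sim\mathcal N(0,I_n)$. The supremum of the first entry in (3) is a seminorm of $W$. The square of the supremum of the second entry is a seminorm of $WW^T-I$. For any seminorm $\mathcal N$ and any $t\ge1$,
$$\|\mathcal N(W)\|_{L^t}\le CK\,\|\mathcal N(G)\|_{L^t},\qquad\|\mathcal N(WW^T-I)\|_{L^t}\le CK^2\,\|\mathcal N(GG^T-I)\|_{L^t}.$$

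The first inequality follows from symmetrization and comparison of tails [21, Lemmas 6.3 and 4.6]. For the second, split $WW^T-I$ into two parts.

- For the diagonal part, apply the same two lemmas to the variables $W_i^2-1$ and $G_i^2-1$.
- For the off-diagonal part, decouple [9, Theorem 3.1.1], apply the first inequality to each factor, and reverse the decoupling.

The diagonal part of $GG^T-I$ is its conditional expectation given $(G_i^2)_{i\le n}$. Each of the two Gaussian parts is therefore bounded in $L^t$ by twice the whole.

Proposition 2.1 gives $\|\psi_h^2\|_{L^t}\le C(\sqrt{rM}+\sqrt{rt}+t)$ for Gaussian noise. The comparison transfers this bound to $W$, with a factor $CK^2$. Markov's inequality with $t=1+\log(1/\alpha)$ completes the proof. ∎
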